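# The One-Bit Barrier: The Exact Price of Conflict-Free Policy Evaluation and Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an actor and a critic can share a backbone without policy evaluation ever opposing policy improvement. CASA (Xiao et al., 2021) was designed with this goal, but aligns only per-sample gradients. We classify the heads that achieve it and compute what they cost. Under the squared loss, every conflict-free head has an action whose probability never exceeds $p_K$, the probability at which an $\varepsilon$-greedy policy on $K$ actions has one bit of entropy. The bound is sharp, with $p_3\approx0.773$ and $p_{18}\approx0.883$. Among all matching losses, the squared loss has the worst barrier, and a barrier exists exactly when the loss satisfies a one-sided doubling condition. Cross-entropy has none: we give a head for which cross-entropy regression equals the unregularized policy gradient, up to a constant factor, and finds near-optimal tabular policies. We also determine the exact trade-off when some conflict is allowed.

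## 1 Introduction

Model-free reinforcement learning alternates between evaluating a policy and improving it. When one network represents both the action values and the policy, the two steps move the same parameters, and either can undo the other.

Xiao et al. (2021) measure this conflict by the angle $\beta$ between the two expected updates. Their ideal is $\beta=0$. Finding it hard to enforce, they turn to the mean per-sample cosine $\chi$ and design CASA, a head with $\chi=1$ on every backbone. They leave open how $\beta$ relates to the compatible condition of Sutton et al. (1999), and they conjecture that alignment is paid for with the freedom of the policy.

We return to the ideal. *Does any head have $\beta=0$ on every backbone, and how well can such a head play?*

Such heads exist, but their policies must lie on one level set of a convex potential determined by the loss. A policy that changes its preferred action must pass through an undecided policy on the way. Staying on one level set can then prevent it from ever becoming decisive.

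The contributions are:

1. We classify conflict-free heads. Merely excluding opposite updates forces evaluation to be a constant multiple of the policy gradient (Theorem 1).
2. We compute how greedy these heads can be for every matching loss, and characterize the best and worst losses (Theorem 2).
3. We compute how much return evaluation can destroy, which gives an exact trade-off curve in bandits (Theorem 4).
4. We remove the barrier with one auxiliary coin, or with cross-entropy, for which we also prove global convergence (Section 4).

## 2 Preliminary

Consider a finite MDP with $K\ge3$ actions, real rewards, discount $\gamma\in(0,1)$ and initial distribution $\rho$. A transition may end the episode. A *bandit* is an MDP, possibly with several states, in which every action ends the episode.

Write $\mathcal J$ for the expected return, $\mathcal J^*$ for its maximum, and $d^\pi(s)=\sum_t\gamma^t\Pr(s_t=s)$. The performance difference identity (Kakade & Langford, 2002) is

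$$\mathcal J(\pi')-\mathcal J(\pi)=\sum_s d^{\pi'}(s)\,\langle \pi'_s-\pi_s,\,Q^\pi(s,\cdot)\rangle. \tag{1}$$

Let $\psi:\mathbb R\to\mathbb R$ be smooth with $\psi'>0$. A critic with output $x$ predicts $Q=\psi(x)$ and is trained on a return $G$ with the *matching loss* (Helmbold et al., 1999)

$$\ell(x,G)=\int_0^x\psi(t)\,dt-Gx.$$

The identity gives the squared loss, the sigmoid gives cross-entropy, and the exponential gives the Poisson loss.

Let $H$ be Shannon entropy. Let $\pi^{a,p}$ put mass $p$ on action $a$ and spread the rest evenly, and set $H_K(p)=H(\pi^{a,p})$. Define $p_K\in(\frac12,1)$ by

$$H_K(p_K)=\log2.$$

Then $p_3\approx0.773$, $p_4\approx0.811$, $p_{18}\approx0.883$, and $1-p_K\sim\log2/\log K$.

## 3 Methodology

### 3.1 Motivation

CASA takes $\pi=\mathrm{softmax}(A/\tau)$ and $Q=\bar A+V$, where $\bar A$ is $A$ centered under $\pi$. Its stop-gradients give $\nabla Q=\tau\nabla\log\pi$, so $\chi=1$.

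This does not control $\beta$. Suppose the critic overestimates every advantage by a factor of two, so that $Q^\pi=V+\bar A/2$. Improvement then follows $\mathbb E_\pi[\bar A\nabla\log\pi]$, and evaluation follows its negative.

We therefore consider arbitrary heads, and we use their true derivatives. Stop-gradients can relabel any update as evaluation, but true derivatives decide whether the loss falls. When the true directions are opposite, no update improves both objectives to first order.

### 3.2 Formulation

A *head* is a smooth map $z\mapsto(\pi(z),x(z))$ on a connected open set $Z\subseteq\mathbb R^m$. Here $\pi(z)$ is a positive probability vector, $x(z)\in\mathbb R^K$, and $Q_a=\psi(x_a)$. We require that neither $\pi$ nor $x$ is constant.

A *backbone* assigns to each state a smooth input $z_s(\theta)\in Z$. A *problem* is an MDP with a backbone. The evaluation and improvement directions are

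$$\mathbf E=\sum_{s,a}d^\pi(s)\,\pi_a\big(Q^\pi(s,a)-Q_a\big)\nabla_\theta x_a,\qquad 
\mathbf I=\sum_{s,a}d^\pi(s)\,Q^\pi(s,a)\nabla_\theta\pi_a=\nabla_\theta\mathcal J,$$

with the head evaluated at $z_s(\theta)$. Thus $\mathbf E$ is the negative gradient of the loss with the on-policy data held fixed. Let $\beta$ be the angle between them when both are nonzero.

We study three properties of a head.

- It is **conflict-free** if $\cos\beta=-1$ never occurs in any problem.
- Its **reach** is $\min_a\sup_z\pi_a(z)$.
- Its **damage** on a class of problems is the supremum of $\mathcal J(\theta_0)-\mathcal J(\theta_T)$ over those problems and all solutions of $\dot\theta=\mathbf E$ on intervals $[0,T]$.

Call a head *compatible at temperature* $\tau>0$ if $x_a=\tau\log\pi_a+c_a$ for constants $c_a$. Such a head has $\chi=1$ wherever $\chi$ is defined. Its *potential* is the strictly convex function

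$$\Phi(\pi)=\sum_aF_a(\pi_a),\qquad F_a'(y)=\psi(c_a+\tau\log y).$$

Since $\pi_a\nabla x_a=\tau\nabla\pi_a$ and $Q_a=F_a'(\pi_a)$,

$$\mathbf E=\tau\Big(\mathbf I-\sum_sd^\pi(s)\nabla_\theta\Phi(\pi_s)\Big). \tag{2}$$

For the squared loss, $\Phi=\tau\,\mathrm{KL}(\pi\|\nu)+\text{const}$, where $\nu_a\propto e^{-c_a/\tau}$.

CASA's evaluation step, including its stop-gradients, equals $\mathbf E$ for the compatible softmax head $x=\tau\log\pi$. The two critics differ by a term independent of the action, which cancels because $\sum_a\nabla\pi_a=0$.

### 3.3 Exact Consistency Between Evaluation and Improvement

**Theorem 1.** *For any head and any matching loss, the following are equivalent.*

- *(a) The head is conflict-free.*
- *(b) $\cos\beta=-1$ never occurs in a two-state bandit with rewards in $[0,1]$ and a one-parameter affine backbone.*
- *(c) The head is compatible and $\Phi(\pi(z))$ is constant.*
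- *(d) For some $\tau>0$, $\mathbf E=\tau\mathbf I$ in every problem.*

The worst-case value of $\cos\beta$ is therefore either $1$ or $-1$. Under the squared loss, conflict-free heads are Boltzmann heads at constant KL divergence from a fixed distribution. All proofs are in the appendix.

### 3.4 The Price of Consistency

Let $p_K^*(\psi)$ be the supremum of the reach over conflict-free heads. For the potential with all $c_a=c$, extended continuously to the boundary of the simplex, define

$$D_{\tau,c}(p)=\Phi(\tfrac12,\tfrac12,0,\dots,0)-\Phi(\pi^{a,p})\in(-\infty,+\infty].$$

**Theorem 2.** *For every matching loss,*

$$p_K^*(\psi)=\sup\{p\in[\tfrac12,1):D_{\tau,c}(p)>0\text{ for some }\tau>0,\ c\in\mathbb R\}. \tag{3}$$

*Moreover:*

- *(i) $p_K^*(\psi)\ge p_K$, with equality if and only if $\psi$ is convex. In particular, equality holds for the squared loss.*
- *(ii) $p_K^*(\psi)<1$ if and only if there is $M<\infty$ such that*

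$$\psi(x)-\psi(x-t)\le M\big(\psi(x+t)-\psi(x)\big)\quad\text{for all }x\in\mathbb R,\ t>0. \tag{4}$$

**Corollary 3.** *Over conflict-free heads and MDPs with rewards in $[0,1]$, with $p^*=p_K^*(\psi)$,*

$$\inf_{\rm head}\ \sup_{\rm MDP}\Big(\mathcal J^*-\sup_{(z_s)}\mathcal J\Big)=\frac{1-p^*}{(1-\gamma)(1-\gamma p^*)}.$$

Take CASA's Atari values $K=18$ and $\gamma=0.997$. Every conflict-free squared-loss head then has an MDP with optimal return about $333$ in which it earns less than $7.4$, whatever its backbone.

### 3.5 The Trade-Off Curve

**Theorem 4.**

- *(i) On bandits, the damage of a compatible head is $\operatorname{osc}\Phi:=\sup_z\Phi(\pi(z))-\inf_z\Phi(\pi(z))$. Every other head has infinite damage.*
- *(ii) Fix the squared loss, a temperature $\tau$ and $p\in(\frac12,1]$. The infimum of the bandit damage over compatible heads with reach at least $p$ is*
$$\tau\max\{0,\ \log2-H_K(p)\}.$$
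- *(iii) On MDPs, conflict-free heads have damage zero. Every other head has infinite damage, already with three states and episodes of at most two steps.*

Part (i) shows what compatibility provides: under the squared loss, it is equivalent to a bound on bandit damage that does not depend on the rewards.

Part (ii) gives one precise form of the trade-off conjectured by Xiao et al., with reach measuring freedom and damage measuring conflict. Full reach costs $\tau\log2$ for every $K$. CASA's evaluation step has damage $\tau\log K$, so it lies strictly above this curve.

Part (iii) shows that, beyond bandits, any departure from exact consistency can be amplified without limit.

## 4 Applications

### 4.1 Behavior of Different Losses

| Loss | $\psi(x)$ | Best conflict-free reach |
|---|---|---|
| Squared | $x$ | $p_K$ |
| Poisson, on rewards | $e^x$ | $p_K$ |
| An intermediate example | $x+\tanh x$ | strictly between $p_K$ and $1$ |
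| Poisson, on costs | $-e^{-x}$ | $1$ |
| Cross-entropy | $1/(1+e^{-x})$ | $1$ |

The third function is not convex and satisfies (4) with $M=2$. The last two are bounded above, and any such $\psi$ violates (4) along $x=t\to\infty$.

### 4.2 Removing the Barrier with One Coin

Give each action two copies, so that the head jointly samples an action and a bit that the environment ignores. The critic has one output for each copy.

**Proposition 5.** *For every matching loss and every $\varepsilon>0$, some conflict-free head on the $2K$ copies can give each original action probability at least $1-\varepsilon$.*

Under the squared loss, the coin carries the bit of entropy that the head must keep.

### 4.3 A Cross-Entropy Head and Its Convergence

Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/K^2$. Let $u$ be the uniform distribution, and let $Z$ consist of the nonzero vectors with coordinate sum zero. Define

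$$\pi(z)=u+t(z)z,\qquad \sum_a\arctan\frac{\eta}{\pi_a(z)}=1,\qquad x_a=2\log\frac{\pi_a}{\eta}, \tag{5}$$

where the middle equation determines $t(z)>0$ with $\pi(z)$ in the simplex. The sigmoid gives $Q_a=\pi_a^2/(\pi_a^2+\eta^2)$.

**Theorem 6.** *Under cross-entropy, the head (5) satisfies $\mathbf E=2\nabla\mathcal J$ in every problem.*

*Suppose also that $\theta=(z_s)_s$ is tabular, $\rho$ has full support, and rewards lie in $[0,1]$. From almost every initialization, $\dot\theta=\mathbf E$ converges to a point at which*

$$\mathcal J^*-\mathcal J\le\frac{\varepsilon}{(1-\gamma)^2},\qquad Q^\pi(s,a)=b_s+\sigma_sQ_a(z_s)$$

*for some $b_s\in\mathbb R$ and $\sigma_s\ge0$.*

Evaluation alone thus solves the control problem. Multiplying rewards by $1-\gamma$ puts the targets in $[0,1]$ and only rescales time.

## 5 Related Works

The closest results identify value regression under a Boltzmann policy with an entropy-regularized policy gradient (O'Donoghue et al., 2017; Schulman et al., 2017; Ciosek & Whiteson, 2018; Xiao et al., 2021). For the squared loss, equation (2) is this known identity, and the sufficiency of constant entropy follows directly from it. The new results here are necessity over all heads, the sharp price for every matching loss, and the trade-off curve.

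Wagner (2013) shows that a class of soft-greedy value methods cannot converge to an optimal policy except in a pathological case. Our barrier instead concerns which policies a head can represent. Gradient surgery (Yu et al., 2020) and conflict-averse gradient descent (Liu et al., 2021) recombine given gradients, which cannot yield common first-order progress when they are opposite.

Entropy constraints have been enforced by projection (Akrour et al., 2019), and Petrenko et al. (2026) study entropy preservation during training. Cross-entropy has known statistical advantages (Foster & Krishnamurthy, 2021; Ayoub et al., 2024) and empirical ones (Farebrother et al., 2024). Theorem 2 gives a separation that persists with unlimited data.

The constant $\tau\log2$ parallels Landauer's (1961) cost of erasing a bit. The proof of Theorem 4(iii) borrows the idea of a heat-engine cycle, and its winding backbone recalls the spiral of Tsitsiklis & Van Roy (1997).

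## 6 Limitation

The results concern expected on-policy updates with unbiased targets. They are worst-case statements and do not say how much conflict a particular network encounters. The lower bounds in Theorem 4 use unbounded rewards and, for compatible heads, nonlinear backbones. Theorems 1 and 2 need neither.

By Theorem 1, a conflict-free critic has at most $K-2$ degrees of freedom per state, so it cannot be accurate in general. Theorem 6 recovers action values only up to a location and scale at each state, and it gives no convergence rate.

## 7 Ethics and Reproducibility Statement

This work is theoretical and uses no data or experiments. The quoted values of $p_K$ come from solving $H_K(p)=\log2$.

## 8 Conclusion

Evaluation and improvement agree on every backbone exactly when the head is compatible and conserves its potential. Under the squared loss, this imposes a sharp one-bit barrier on the policy. One auxiliary coin removes the barrier, as does any matching loss that violates (4).

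## Appendix A: Conflict-Free Heads

**Proof of Theorem 1.** Equation (2) gives (c)⇒(d), and (d)⇒(a)⇒(b) is immediate. Assume (b). For $z\in Z$ and $r\in[0,1]^K$, put

$$e(z,r)=\sum_a\pi_a(r_a-Q_a)\nabla_zx_a,\qquad i(z,r)=\sum_ar_a\nabla_z\pi_a.$$

Since $\pi$ is not constant, we can fix $(z_0,r_0)$ with $i_0=i(z_0,r_0)\ne0$. Write $e_0=e(z_0,r_0)$.

Given any $(z,r)$ and vectors $v_0,v$, form a bandit with two equally likely states. Their rewards are $r_0$ and $r$, and their inputs are $z_0+\theta v_0$ and $z+\theta v$. At $\theta=0$,

$$2\mathbf E=\langle(e_0,e),(v_0,v)\rangle,\qquad 2\mathbf I=\langle(i_0,i),(v_0,v)\rangle.$$

By (b), these linear functionals of $(v_0,v)$ never have a negative product. The second is nonzero, so $(e_0,e)=\tau(i_0,i)$ for some $\tau\ge0$. The equation $e_0=\tau i_0$ determines $\tau$ independently of $(z,r)$.

Comparing coefficients of $r$ in $e=\tau i$ gives

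$$\pi_a\nabla x_a=\tau\nabla\pi_a,\qquad \sum_a\pi_aQ_a\nabla x_a=0.$$

As $Z$ is connected and $x$ is not constant, the first identity gives $\tau>0$ and $x_a=\tau\log\pi_a+c_a$. The second then reads $\nabla_z\Phi(\pi(z))=0$. ∎

**Remark.** A separately fitted state value does not remove the squared-loss barrier. Adding the least-squares offset to $x$ at each state replaces $e$ by

$$\sum_a\pi_a(r_a-x_a)\Big(\nabla x_a-\sum_b\pi_b\nabla x_b\Big).$$

Unless all differences $x_a-x_b$ are constant, the same argument gives $x_a=\tau\log\pi_a+c_a+h(z)$, with $\tau>0$, and $\sum_ax_a\nabla\pi_a=0$. The common term $h$ cancels, so $\Phi$ is again constant.

## Appendix B: The Barrier

Throughout, $p\in[\frac12,1)$ and $\delta=(1-p)/(K-1)$.

**Lemma B.1.** *If a compatible head has reach greater than $p$, then $\operatorname{osc}\Phi>-D_{\tau,c}(p)$, where $c=\min_ac_a$.*

*Proof.* Order the actions so that $c_1\le\dots\le c_K$. If $F_1'$ is not integrable at zero, then $D_{\tau,c}(p)=+\infty$ and the claim holds. Otherwise every $F_a'$ is integrable, and we normalize $F_a(0)=0$. Then $F_1'\le F_a'\le F_K'$ and $F_1\le F_a\le F_K$.

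Each $\pi_a$ takes values above $p$ and below $1-p$. By connectedness, there is an input with $\pi_K=p$ and an input with $\pi_1=\frac12$.

At the first input, Jensen's inequality gives

$$\Phi\ge F_K(p)+(K-1)F_1(\delta).$$

At the second, at least two positive probabilities share the remaining mass $\frac12$. A strictly convex function vanishing at zero is strictly superadditive, so

$$\Phi\le F_1(\tfrac12)+\sum_{a>1}F_K(\pi_a)<F_1(\tfrac12)+F_K(\tfrac12).$$

Subtracting, and using $F_K(p)-F_K(\frac12)\ge F_1(p)-F_1(\frac12)$, we obtain

$$\operatorname{osc}\Phi>F_1(p)+(K-1)F_1(\delta)-2F_1(\tfrac12)=-D_{\tau,c}(p).\qquad∎$$

**Lemma B.2.** *Fix $\tau$ and $c_a=c$, and put $\kappa_0=\Phi(\frac12,\frac12,0,\dots,0)$. Suppose $\Phi(u)<\kappa<\kappa_0$. Then some conflict-free head outputs every point of $\{\Phi=\kappa\}$ that lies on a segment from $u$ to an edge of the simplex.*

*Proof.* For a nonzero sum-zero vector $z$, let $y(z)$ be the point where the ray $u+tz$ leaves the simplex. Along this ray, $\Phi$ has derivative zero at $t=0$ and positive second derivative.

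On the open set $U=\{z:\Phi(y(z))>\kappa\}$, the ray therefore meets $\{\Phi=\kappa\}$ at a unique interior point $\pi(z)$. This point is smooth in $z$ by the implicit function theorem.

By convexity and symmetry, $\Phi\ge\kappa_0$ on every edge. Since $K\ge3$, the edges form a connected subset of the boundary, so their directions lie in one component $Z$ of $U$. Set $x_a=\tau\log\pi_a+c$ on $Z$ and apply Theorem 1. ∎

**Proof of Theorem 2.** If a conflict-free head has reach greater than $p$, Theorem 1 and Lemma B.1 give $D_{\tau,c}(p)>0$. Conversely, if $D_{\tau,c}(p)>0$, Lemma B.2 with $\kappa=\Phi(\pi^{a,p})$ gives reach at least $p$. Since $D_{\tau,c}(\frac12)>0$ by strict convexity, this proves (3).

Put $g(y)=\psi(c+\tau\log y)$. Then

$$D_{\tau,c}(p)=-(K-2)\int_0^\delta g+\int_\delta^{1/2}g-\int_{1/2}^pg.$$

The right side vanishes on constant functions, so we may replace $g(y)$ by $-\int_y^1g'$. Applying Tonelli's theorem to each term gives

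$$D_{\tau,c}(p)=\int_0^1k_p(y)g'(y)\,dy=\tau\int_0^1\frac{k_p(y)}y\,\psi'(c+\tau\log y)\,dy, \tag{6}$$

where

$$k_p(y)=\begin{cases}(K-2)y,&0\le y\le\delta,\\ 1-p-y,&\delta\le y\le\frac12,\\ y-p,&\frac12\le y\le p,\\ 0,&p\le y\le1.\end{cases}$$

This kernel is positive on $(0,1-p)$ and nonpositive afterwards, and $-1\le k_p(y)\le(K-2)y$. Taking $\psi(x)=x$ in (6) shows that

$$\int_0^1\frac{k_p(y)}y\,dy=H_K(p)-\log2. \tag{7}$$

*Every loss has $p_K^*\ge p_K$.* Fix $p<p_K$ and let $\tau\downarrow0$ in (6). Fatou's lemma on $(0,1-p)$ and uniform convergence on $[1-p,1]$ give

$$\liminf_{\tau\downarrow0}D_{\tau,c}(p)/\tau\ge\psi'(c)\big(H_K(p)-\log2\big)>0.$$

*Convexity gives equality.* If $\psi'$ is nondecreasing, the sign pattern of $k_p$ gives

$$D_{\tau,c}(p)\le\tau\,\psi'\big(c+\tau\log(1-p)\big)\big(H_K(p)-\log2\big).$$

This is nonpositive for $p\ge p_K$.

*Nonconvexity gives strict inequality.* Suppose $\psi''<0$ on $[x_0-h,x_0+h]$ with $h>0$. Put $q=1-p_K$ and $c=x_0-\tau\log q$. By (6) and (7),

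$$\frac{D_{\tau,c}(p_K)}{\tau^2}=\int_0^1\frac{k_{p_K}(y)}y\cdot\frac{\psi'(x_0+\tau\log(y/q))-\psi'(x_0)}\tau\,dy.$$

The interval $y<qe^{-h/\tau}$ contributes at least $-(K-2)\psi'(x_0)e^{-h/\tau}/\tau$, which tends to zero. On the remaining interval, the integrand is nonnegative for small $\tau$. Its pointwise limit is $\psi''(x_0)k_{p_K}(y)\log(y/q)/y$, which has positive integral.

By Fatou's lemma, $D_{\tau,c}(p_K)>0$ for small $\tau$. As a function of $p$, $D_{\tau,c}$ is continuous or identically infinite. Hence $p_K^*>p_K$.

*If (4) fails, then $p_K^*=1$.* Given $p$, choose $x$ and $t$ with

$$\psi(x)-\psi(x-t)>\delta^{-2}\big(\psi(x+t)-\psi(x)\big).$$

Take $c=x+t$ and $\tau=t/\log(1/\delta)$. Then $g(1)=\psi(x+t)$, $g(\delta)=\psi(x)$ and $g(\delta^2)=\psi(x-t)$. By (6),

$$D_{\tau,c}(p)\ge\delta^2\big(g(\delta)-g(\delta^2)\big)-\big(g(1)-g(\delta)\big)>0.$$

*If (4) holds, then $p_K^*<1$.* Put $\varphi(t)=g(\frac12)-g(2^{-1-t})$. Condition (4) gives $\varphi(2t)\le(1+M)\varphi(t)$. Thus $\varphi(t)\le(2t)^n\varphi(1)$ for $t\ge1$, where $n=\log_2(1+M)$.

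Let $q=1-p\le\frac18$. On $[\frac14,\frac12]$ we have $k_p\le-\frac18$, so this interval contributes at most $-\varphi(1)/8$ to (6). The positive part of (6) is at most

$$(K-2)\int_0^qyg'(y)\,dy=(K-2)\int_0^q\big(g(q)-g(y)\big)dy\le(K-2)\varphi(1)\int_0^q\Big(2\log_2\frac1y\Big)^ndy.$$

For $q$ below a positive threshold depending only on $K$ and $M$, this is less than $\varphi(1)/8$. Then $D_{\tau,c}(p)<0$ for every $\tau$ and $c$. ∎

**Proof of Corollary 3.** Suppose a policy plays an optimal action with probability at least $p'$ at every state. Then $\Delta=\max_s(V^*(s)-V^\pi(s))$ satisfies $\Delta\le p'\gamma\Delta+(1-p')/(1-\gamma)$, so

$$\Delta\le\frac{1-p'}{(1-\gamma)(1-\gamma p')}. \tag{8}$$

A head of reach $p$ represents such a policy for every $p'<p$.

Conversely, choose $a$ with $\sup_z\pi_a=p$. In a one-state MDP, let $a$ pay $1$ and continue, while all other actions pay $0$ and terminate. The gap is

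$$\frac1{1-\gamma}-\frac p{1-\gamma p}=\frac{1-p}{(1-\gamma)(1-\gamma p)}.$$

This is therefore the exact worst-case gap of the head. It is continuous and decreasing in $p$, which proves the claim. ∎

**Proof of Proposition 5.** Apply Lemma B.2 to the $2K$ copies and let $\kappa\uparrow\kappa_0$. Consider the segment from $u$ to the midpoint of the edge joining the two copies of $a$. Its intersection with $\{\Phi=\kappa\}$ tends to that midpoint, where $a$ has total probability one. ∎

## Appendix C: Damage

**Lemma C.1.** *Take a compatible head and a zero-reward problem with a scalar parameter, defined on a neighborhood of $[0,1]$. Put*

$$w(\theta)=-\int_0^\theta\sum_sd^\pi(s)\,\frac{d}{d\theta'}\Phi(\pi_s)\,d\theta'.$$

*By adding one state at which every action terminates, one obtains problems in which evaluation loses an amount of return arbitrarily close to $w(1)$.*

*Proof.* Choose an action $a$ and a compact segment $z_0+\xi v$ in $Z$ along which $\pi_a$ has positive derivative. Start in the new state with probability $\alpha$, and otherwise start as before. At the new state, action $a$ pays $R$ and the others pay zero.

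For large $R$, the function $f(\xi)=R\pi_a-\Phi(\pi)$ on this segment has positive derivative and an arbitrarily long range. We can therefore give the new state a smooth input $z_0+\xi(\theta)v$ satisfying

$$\alpha f(\xi(\theta))=\text{const}+\alpha\theta-(1-\alpha)w(\theta).$$

By (2), $\mathbf E=\tau\big((1-\alpha)w'+\alpha(f\circ\xi)'\big)=\tau\alpha>0$. The flow thus moves from $\theta=0$ to $\theta=1$.

The return is $\alpha R\pi_a=\alpha(f+\Phi)$, so it falls by $(1-\alpha)w(1)+O(\alpha)$. The error is uniform in $R$ because $\Phi$ is bounded on the segment. Let $\alpha\downarrow0$. ∎

**Proof of Theorem 4.** *(i)* In a bandit, $d^\pi=\rho$. For a compatible head, (2) shows that $\mathcal J-\sum_s\rho(s)\Phi(\pi_s)$ is nondecreasing along the flow. The damage is therefore at most $\operatorname{osc}\Phi$. For equality, apply Lemma C.1 to one state whose input follows a smooth path between any two points of $Z$.

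Now let the head be incompatible, and let $\mathbf E_1$ be the part of $\mathbf E$ that is linear in the rewards. If $\mathbf E_1\mathbf I\ge0$ held in all the two-state bandits of Appendix A, the argument there would give $\pi_a\nabla x_a=\tau\nabla\pi_a$, and hence compatibility.

So in one of these bandits, after reversing $\theta$ if necessary, $\mathbf E_1>0>\mathbf I$ on some interval $[0,\theta_1]$. Multiply the rewards by $R$. For large $R$, the flow crosses this interval and loses an amount proportional to $R$.

*(ii)* Here $-D_{\tau,c}(p)=\tau(\log2-H_K(p))$. Lemma B.1, applied to $p'\uparrow p$, gives the lower bound. For $p<p_K$, Lemma B.2 gives damage zero.

For $p\ge p_K$ and small $\alpha>0$, consider the relatively open set of positive policies

$$U=\{\pi:\ H_K(p)-\alpha<H(\pi)<\log2+2\alpha\}.$$

It contains the connected set of policies that Lemma B.2 supplies at entropy $\log2+\alpha$. Moving radially from that set toward vertex $a$ stays in $U$ up to $\pi^{a,p}$, or arbitrarily close to the vertex if $p=1$.

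Take the component of $U$ containing these points as $Z$, with the identity as policy map and $x=\tau\log\pi$. Its reach is at least $p$. By (i), its damage is at most $\tau(\log2-H_K(p)+3\alpha)$.

*(iii)* By Theorem 1 and part (i), it remains to treat a compatible head with nonconstant potential. Choose inputs with potentials $\Phi_+>\Phi_-$. Also choose two inputs at which some action $a$ has probabilities $p_+>p_-$.

Consider a zero-reward MDP starting in state 1. Action $a$ there leads to state 2, and every other transition terminates. Thus $d^\pi(1)=1$ and $d^\pi(2)=\gamma\pi_a(z_1)$. Starting from $(p_+,\Phi_+)$, let the backbone run smoothly through four moves, changing one input at a time:

1. Move $z_2$ from potential $\Phi_+$ to $\Phi_-$.
2. Move $z_1$ from probability $p_+$ to $p_-$.
3. Return $z_2$.
4. Return $z_1$.

The contribution of state 1 to $w$ cancels. State 2 contributes $\gamma(p_+-p_-)(\Phi_+-\Phi_-)>0$. Repeating the loop makes $w(1)$ arbitrarily large, and Lemma C.1 completes the proof. ∎

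## Appendix D: Convergence

We use two standard results.

- A trajectory of a real-analytic gradient flow that stays in a compact subset of its domain converges to a critical point (Łojasiewicz; see Absil et al., 2005).
- For a $C^1$ diffeomorphism of a manifold, consider the fixed points whose Jacobian has an eigenvalue of modulus greater than one. The points whose iterates converge to any such fixed point form a null set (Lee et al., 2019).

**Proof of Theorem 6.** The potential of (5) is

$$\Phi(\pi)=1+\eta\sum_a\arctan(\eta/\pi_a).$$

The sum exceeds $1$ on the boundary of the simplex. It is less than $1$ whenever all $\pi_a\ge\varepsilon/K$, because $\arctan t<t$. Hence $\mathcal C=\{\Phi\le1+\eta\}$ is a compact convex subset of the open simplex that contains all $\varepsilon$-greedy policies.

As in Lemma B.2, $\pi(z)$ is well defined on all of $Z$. It is an analytic submersion onto $\Sigma=\{\Phi=1+\eta\}$. The head is compatible with $\tau=2$, so Theorem 1 gives $\mathbf E=2\nabla\mathcal J$.

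Since $\pi(z)$ is invariant under positive scaling, the tabular flow conserves each $\|z_s\|$. It is therefore complete, its time-one map is a diffeomorphism, and every trajectory converges to a critical point.

At a critical point, $d^\pi(s)>0$ implies that $Q^\pi(s,\cdot)$ is normal to $\Sigma$ at $\pi_s$. The normal space is spanned by $\mathbf 1$ and $Q(z_s)$, so

$$Q^\pi(s,\cdot)=b_s\mathbf 1+\sigma_sQ(z_s).$$

Strong convexity of $\Phi$ on $\mathcal C$ gives a constant $\mu>0$ such that

$$\langle y-\pi_s,\,Q(z_s)\rangle\le-\mu\|y-\pi_s\|^2\qquad\text{for all }y\in\mathcal C. \tag{9}$$

Suppose some $\sigma_s<0$. By (1) and (9), replacing only $\pi_s$ by $y\in\Sigma$ increases $\mathcal J$ by at least $\rho(s)|\sigma_s|\mu\|y-\pi_s\|^2$. Since $\dim\Sigma=K-2\ge1$, the Hessian of $\mathcal J$ has a positive eigenvalue. The time-one map has Jacobian $\exp(2\nabla^2\mathcal J)$ there, so only a null set of initializations converges to such points.

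At every other limit, all $\sigma_s\ge0$. Equations (1) and (9) then show that the limit is optimal among policies with $\pi_s\in\mathcal C$ at every state. These include an $\varepsilon$-greedy version of an optimal policy, whose gap is at most $\varepsilon/(1-\gamma)^2$ by (8). ∎
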